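# Competing with the Best Regression-Based Stopping Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing basis function weights to maximize the payoff of a stopping rule is NP-hard, so guarantees for efficient methods are usually stated in terms of value function approximation error. We show that one can compete with the best weights directly when a rule is evaluated across all strikes. For arbitrary bounded basis functions, a polynomial-time algorithm that sees only sample paths finds weights whose loss from a stationary start is at most $1/(1-\alpha)$ times that of the best weights, up to sampling error. Here $\alpha$ is the discount factor. Improving the order of this factor is NP-hard. Under a standard pseudorandomness assumption, it remains hard even if the algorithm may use any stopping rule.

## 1 Introduction

High-dimensional optimal stopping problems, such as the exercise of American options on many assets, are commonly treated by regression [17, 19]. A user supplies basis functions, an algorithm combines them using simulated paths, and the resulting function determines when to stop. The user would like the computed weights to earn about as much as any other weights would. This paper studies how closely an efficient algorithm can meet that demand.

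Van Roy [20] proved that maximizing expected payoff over the weights is NP-hard, even up to a logarithmic factor. He therefore adopted a different benchmark, and showed that the greedy policy $\tilde\tau$ of approximate value iteration satisfies

$$\|J^*-J^{\tilde\tau}\|_\pi\le \frac{2.17}{1-\alpha}\,\|Q^*-\Pi Q^*\|_\pi .$$

Here $\pi$ is an invariant measure, $Q^*$ is the continuation value function, and $\Pi$ projects onto the span of the basis functions. He noted that this benchmark is not the ultimate objective and raised the question of finding other tractable ones. The difference matters. A basis can describe the optimal stopping region exactly while fitting $Q^*$ poorly, and approximate value iteration can then lose money although the best weights lose nothing.

We return to expected payoff, with one change. We consider the payoffs $g-k$ for all strikes $k$ together. A linear combination $\Phi r$ of basis functions prescribes, at strike $k$, stopping as soon as $\Phi r\ge k$. Its loss $\mathcal L_\pi(\Phi r)$ is its expected shortfall from the optimal payoff, integrated over $k$, when the initial state has distribution $\pi$. This is the total cost of suboptimal exercise to the holder of options at every strike.

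Our main result is that $n$ sample paths suffice to compute weights $\hat r$ with

$$E\,\mathcal L_\pi(\Phi\hat r)\le \frac1{1-\alpha}\,\inf_{r\in W}\mathcal L_\pi(\Phi r)+O(n^{-1/2}),$$

where $W$ is any compact convex set of weights. The hidden constant is explicit and does not depend on the size of the state space. No value function is assumed to be close to the span of the basis functions. The result extends to nonstationary starts and to a family of decreasing weightings of the strikes, including $dk/k$.

We also show that $1/(1-\alpha)$ is the right order. Beating it by more than an absolute constant is NP-hard. Under a pseudorandomness assumption, no polynomial-time algorithm that learns from paths achieves a factor $o(1/(1-\alpha))$, even with randomized, history-dependent rules. If either the integral over strikes or the average over initial states is dropped, every constant factor is NP-hard at every discount factor.

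Direct optimization of exercise rules has a long history [1, 7]. Its sample complexity can be bounded [12], but the optimization is nonconvex, and further hardness results appear in [8, 14]. Conservative policy iteration [16] and policy search by dynamic programming [4] give guarantees for policy classes. They use a restart distribution, as we do, but each step requires weighted classification, which is NP-hard for linear rules. Goldberg and Chen [13] avoid basis functions by nested simulation from conditional distributions. To our knowledge, no polynomial-time method using only paths was known to compete with the best weights for an arbitrary basis.

We borrow two main ideas. The first is that a single function, a form of the Gittins index, solves the problem at all strikes and represents the payoff as an expected maximum [5, 6, 21]. Q-learning for this index has been studied in [10, 11], with convergence results for lookup tables. The second comes from one-period prediction, where integrating classification losses over thresholds gives a proper scoring rule [18], which is convex under a matching link [3]. With several periods the integrated loss is no longer convex. Our main technical step is a pathwise inequality that takes the place of convexity.

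## 2 Preliminaries

This section introduces the family of stopping problems and the rules to be compared.

### 2.1 Problem Formulation

Let $x_0,x_1,\ldots$ be a Markov process on a measurable state space, with transition operator $P$. Fix $\alpha\in(0,1)$ and a payoff function $g$ with $|g|\le G$. All functions are measurable, and $E_x$ denotes expectation given $x_0=x$. Stopping times may use independent randomization, and never stopping pays zero. For a strike $k\in\Re$, let

$$J_k^\tau(x)=E_x\big[\alpha^\tau(g(x_\tau)-k)\big],\qquad J_k^*=\sup_\tau J_k^\tau,\qquad Q_k^*=\alpha PJ_k^* .$$

We use the standard facts that $J_k^*=\max(g-k,Q_k^*)$ and that it is optimal to stop when $g-k\ge Q_k^*$ first holds.

The initial state has a distribution $\nu$. The associated discounted occupation measure is

$$\mu=(1-\alpha)\sum_{t\ge0}\alpha^t\,\nu P^t .$$

If $\nu$ is an invariant distribution $\pi$, then $\mu=\pi$.

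Let $N$ be independent of the process and of any randomization, with $\Pr(N\ge t)=\alpha^t$. We call $(x_0,\ldots,x_N)$ a *path*. Given the history up to time $t$ and the event $N\ge t$, the remainder $(x_t,\ldots,x_N)$ is a path started at $x_t$. We refer to this as the *restart property*.

### 2.2 The Index

The following is a discrete-time case of the representation in [5, 6]. We include a proof for completeness.

**Lemma 1** *There is exactly one bounded function $\kappa$, called the index, such that*

$$g(x)=E_x\Big[\max_{0\le t\le N}\kappa(x_t)\Big]\quad\text{for all }x. \tag{2.1}$$

*The map $k\mapsto k+Q_k^*(x)-g(x)$ is increasing and vanishes at $\kappa(x)$, and $\inf\{t\mid\kappa(x_t)\ge k\}$ is optimal at strike $k$. With $y_t=\max_{t\le s\le N}\kappa(x_s)$, every stopping time $\tau$ satisfies*

$$J_k^*(x)-J_k^\tau(x)=E_x\big[(y_0-k)^+-(y_\tau-k)\mathbf 1(\tau\le N)\big], \tag{2.2}$$

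*and the integrand is nonnegative.*

**Proof:** As a function of $k$, $J_k^*(x)$ is convex, nonincreasing and 1-Lipschitz. Hence $k+Q_k^*(x)-g(x)$ is continuous and increases at rate at least $1-\alpha$. Let $\kappa(x)$ be its root. Then $|\kappa|\le 2G/(1-\alpha)$, and $\tau_k^*=\inf\{t\mid\kappa(x_t)\ge k\}$ is optimal.

It follows that $-E_x[\alpha^{\tau_k^*}]=-\Pr_x(y_0\ge k)$ is a subgradient of $J^*_k(x)$ in $k$. Since $J_k^*=0$ for $k\ge G$, integration gives $J_k^*(x)=E_x(y_0-k)^+$. At $k=\kappa(x)\le y_0$, this reads $g(x)-\kappa(x)=E_x[y_0]-\kappa(x)$, which is (2.1).

Now let $\kappa$ be any bounded solution of (2.1). The restart property gives $J_k^\tau(x)=E_x[(y_\tau-k)\mathbf 1(\tau\le N)]$. This integrand is at most $(y_0-k)^+$, with equality when $\tau$ is the first time that $\kappa\ge k$. This proves (2.2). Finally,

$$g(x)=\kappa(x)+E_x\big[(y_1-\kappa(x))^+\mathbf 1(N\ge1)\big]=\kappa(x)+Q^*_{\kappa(x)}(x),$$

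which gives uniqueness. ■

We set $y_{N+1}=0$ and $p_t=y_t-y_{t+1}$. For $t<N$ we have $p_t\ge0$, with strict inequality only if $\kappa(x_t)$ exceeds all later values of $\kappa$ on the path. The index enters our proofs but not our algorithm.

### 2.3 Signals

A *link* is a strictly increasing convex function $\psi:\Re\to\Re$ whose range contains the values of $\kappa$. A *signal* is a bounded function $h$ on the state space. For each $u\in\Re$, it prescribes at strike $\psi(u)$ the stopping time

$$\tau_u=\inf\{t\mid h(x_t)\ge u\}.$$

The main case is the identity link. Another is $\psi(u)=e^u$, which is allowed whenever $\kappa>0$.

Given bounded basis functions $\phi=(\phi_1,\ldots,\phi_K)$, we consider signals $\Phi r=\sum_i r_i\phi_i$. With the identity link, $\tau_k$ is the greedy policy for the payoff $g-k$ and the approximate continuation value $g-\Phi r$. So if $g$ is in the span of the basis functions, these are regression-based stopping times in the sense of [20].

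## 3 Objectives

We first define the loss across strikes. We then describe a convex surrogate, whose evaluation requires the optimal continuation values. Finally, we establish limits on how well efficient algorithms can compete with the best weights.

### 3.1 Maximizing Payoff Across Strikes

The *loss* of a jointly measurable family of stopping times $(\tau_u)$ from state $x$ is

$$\mathcal L_x=\int_{\Re}\Big(J^*_{\psi(u)}(x)-J^{\tau_u}_{\psi(u)}(x)\Big)\,du .$$

We write $\mathcal L_x(h)$ when the family comes from a signal $h$. A distribution in the subscript denotes an average over $x$. The identity link weights strikes uniformly, and the exponential link weights them by $dk/k$.

For $y$ in the range of $\psi$ and $m\in\Re$, let

$$B(y,m)=\int_{\psi^{-1}(y)}^m(\psi(u)-y)\,du\ \ge 0 .$$

For the identity link, $B(y,m)=(m-y)^2/2$.

**Lemma 2** *Let $a_0,a_1,\ldots$ be an adapted real sequence, $\tau_u=\inf\{t\mid a_t\ge u\}$, and $m_0=\max_{t\le N}a_t$. Then*

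$$\mathcal L_x=E_x\Big[B(y_0,m_0)+\sum_{t<N}p_t\big(m_0-\max_{s\le t}a_s\big)\Big]. \tag{3.1}$$

**Proof:** We have $\tau_u\le N$ if and only if $u\le m_0$. At $k=\psi(u)$, the integrand in (2.2) therefore equals

$$\Big[(y_0-\psi(u))^+-(y_0-\psi(u))\mathbf 1(u\le m_0)\Big]+\sum_{t<N}p_t\,\mathbf 1(t<\tau_u\le N).$$

The bracket is nonnegative and integrates over $u$ to $B(y_0,m_0)$. The event $t<\tau_u\le N$ holds exactly when $\max_{s\le t}a_s<u\le m_0$. Tonelli's theorem completes the proof. ■

### 3.2 Minimizing One-Step Loss

Let $\mathcal R_x(f)$ be the loss from following a signal $f$ at time zero and acting optimally afterwards. By Lemma 1,

$$\mathcal R_x(f)=\int_{\psi^{-1}(\kappa(x))}^{f(x)}\big(\psi(u)+Q^*_{\psi(u)}(x)-g(x)\big)\,du .$$

The integrand is increasing, so $\mathcal R_\mu(\Phi r)$ is convex in $r$. Evaluating it, however, requires $Q_k^*$ at every strike. We will instead use a pathwise expression. Define

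$$z_t=\max\big(f(x_t),\psi^{-1}(y_{t+1})\big)\ \text{ for }t<N,\qquad z_N=f(x_N),$$

$$\rho_t=B(y_t,z_t)+p_t\,(z_t-f(x_t))\ \ge0 .$$

**Lemma 3** *For every signal $f$,*

$$E_\nu\sum_{t=0}^N\rho_t=\frac{\mathcal R_\mu(f)}{1-\alpha}\le\frac{\mathcal L_\mu(f)}{1-\alpha}.$$

**Proof:** Apply Lemma 2 with $a_0=f(x_0)$ and $a_t=\psi^{-1}(\kappa(x_t))$ for $t\ge1$. Then $m_0=z_0$. If $1\le t<N$ and $p_t>0$, then $a_t$ exceeds all later terms, so the $t$th summand in (3.1) vanishes. Hence $\mathcal R_x(f)=E_x[\rho_0]$, and the restart property gives the equality.

Acting optimally after time zero is at least as good as continuing to follow $f$. This gives $\mathcal R_x(f)\le\mathcal L_x(f)$. ■

### 3.3 Competing with the Best Weights

Throughout this subsection the link is the identity. Call an instance *normalized* if it is a finite irreducible chain started from its invariant distribution $\pi$, with $|g|\le5$ and $\|\phi(x)\|\le1$ in the Euclidean norm. Let

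$$\mathrm{OPT}=\inf_{\|r\|\le K}\mathcal L_\pi(\Phi r).$$

The algorithm of Section 4 attains expected loss at most $\mathrm{OPT}/(1-\alpha)+\delta$ on these instances, in expected time polynomial in $K$, $1/(1-\alpha)$ and $1/\delta$. The next theorem shows that the factor is optimal up to a constant, which we have not tried to optimize.

**Theorem 1** *Fix a rational $\alpha\in[23/24,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given the full description of a normalized instance, returns weights $\hat r\in\Re^K$ with*

$$E\,\mathcal L_\pi(\Phi\hat r)\le10^{-7}\Big(\frac{\mathrm{OPT}}{1-\alpha}+1\Big).$$

This leaves open whether a richer class of rules could do better. To address that, we use the local pseudorandom generator assumption, in the form adopted by Daniely and Vardi [9].

**Assumption 1** *For every $s>1$ there are an integer $D$ and a predicate $\chi:\{-1,1\}^D\to\{0,1\}$ with the following property. Draw $\zeta\in\{-1,1\}^n$ uniformly. Draw $n^s$ independent uniform ordered $D$-tuples $S$ of distinct coordinates. For large $n$, no randomized polynomial-time algorithm that is given the tuples distinguishes the labels $\chi(\zeta_S)$ from independent fair bits with advantage greater than $1/3$.*

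By a *learner* we mean a randomized algorithm with two phases. In training, it observes $(\phi(x_t),g(x_t))$ along independent stationary trajectories. It is then given a strike and decides when to stop a new trajectory, using any rule based on the values of $\phi$ and $g$ observed so far. It is *efficient* if training takes time polynomial in $K$ and $1/(1-\alpha)$, and each decision takes time polynomial in these and the elapsed time.

**Theorem 2** *Suppose that Assumption 1 holds. If an efficient learner has expected loss at most $C(\alpha)\,\mathrm{OPT}+10^{-4}$ on all normalized instances with rational $\alpha$, then*

$$\liminf_{\alpha\uparrow1}\ (1-\alpha)\,C(\alpha)>0 .$$

Both proofs use the same construction. A *labeled list* consists of vectors $v_1,\ldots,v_\ell\in\Re^{K-1}$ of norm at most one and a label $b\in\{0,1\}$. Fix a finitely supported distribution of labeled lists, and suppose that $\ell(1-\alpha)\le1/8$. Let $L$ be the least integer with $\alpha^L\le1/2$, and let $q=\alpha^L$. Then

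$$\frac7{16}\le q\le\frac12,\qquad L\ge\frac1{2(1-\alpha)}\ge4\ell .$$

The chain repeats a cycle of length $3L+\ell$.

1. It passes through $L$ *waiting states*, where $\phi=0$ and $\kappa=0$.

2. It draws a new labeled list and passes through $\ell$ *list states*. At the $j$th of them, $\phi=(v_j,0)$. The index is $1$ if $b=1$. If $b=0$, it is
$$\beta_j=\frac{1-\alpha^{\ell-j}}{1-q\alpha^{\ell-j}} .$$

3. It passes through $2L$ further states, numbered $i=1,\ldots,2L$. Those with $i<(1+b)L$ have $\phi=0$ and $\kappa=0$. The rest are *peak states*, with $\phi=(0,1)$ and $\kappa=1+1/q$.

Define $g$ by (2.1), so that $\kappa$ is indeed the index. The instance is normalized. Under $\pi$, the position in the cycle is uniform and independent of the current list. The numbers $\beta_j$ decrease in $j$, and $0\le\beta_j\le2\ell(1-\alpha)\le1/4$.

The $\beta_j$ are chosen so that payoffs conceal the label. From the $j$th list state, the index does not increase until the first peak state, which is $\ell-j+(1+b)L$ steps away. The payoff there is thus

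$$g=\kappa+\alpha^{\ell-j}q^{1+b}\,(1+1/q-\kappa)=1+q\alpha^{\ell-j}$$

for both values of $b$. At a waiting state $i$ steps before the list, $g=\alpha^i(1+q\alpha^{\ell-1})$. In the last part of the cycle, $g=\alpha^i(1+1/q)$, where $i\ge0$ is the number of steps until a peak state. So a cycle can be simulated from one labeled list, and the label is not needed until the list has ended.

Any family $(\tau_k)$ yields a prediction of the label. Start at a uniformly chosen waiting state and draw $k$ uniformly from $[1/2,3/4]$. Let $\sigma$ be the time of the last state of the first list, and predict $\hat b=\mathbf 1(\tau_k\le\sigma)$.

**Lemma 4** *(a) Let $A\ge0$. Suppose that $r\in\Re^{K-1}$ satisfies $b=\max(0,\max_jv_j\cdot r)$ and $\min_jv_j\cdot r\ge-A$ for every labeled list in the support. Then $h=\Phi(r,1+1/q)$ satisfies*

$$\mathcal L_\pi(h)\le4(A+5)^2\,\ell\,(1-\alpha).$$

*(b) Every family of stopping times satisfies $\Pr(\hat b\ne b)\le320\,\mathcal L_\pi$.*

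**Proof:** (a) We bound the integrand of (3.1). Note that $h=\kappa$ except at list states. Suppose first that neither $x_0$ nor $x_N$ is a list state. There are four cases.

- The path contains a peak state. Then $m_0=y_0=1+1/q$. For $t<N$, $p_t>0$ only once a peak state has been reached, so the integrand is zero.
- The path contains no peak state and no list state. Then $h=\kappa=0$ along it, and the integrand is zero.
- The path contains no peak state and one entire list, with $b=1$. Then $m_0=y_0=1$, and $p_t>0$ only at the last list state. The running maximum of $h$ is $1$ there, so the integrand is zero.
- The path contains no peak state and one entire list, with $b=0$. The running maximum of $h$ is always zero, so the integrand is $\beta_1^2/2\le\ell(1-\alpha)/4$.

By stationarity, $x_0$ or $x_N$ is a list state with probability at most $2\ell/(3L)\le2\ell(1-\alpha)$. We always have $h\in[-A,5]$, $\kappa\in[0,5]$ and $\sum_{t<N}p_t\le5$. The integrand is therefore at most $\frac32(A+5)^2$ on this event. Adding the contributions proves (a).

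(b) Given the initial waiting state, $\sigma\le L+\ell$ is fixed. The event $\sigma\le N<\sigma+L$ is independent of $(b,\hat b)$ and has probability

$$\alpha^\sigma(1-q)\ge\alpha^\ell q(1-q)\ge\tfrac15 .$$

On this event the path contains no peak state. If $b=1$ and $\hat b=0$, the integrand of (2.2) is at least $1-k\ge1/4$. If $b=0$ and $\hat b=1$, it is at least $k-\beta_1\ge1/4$.

The waiting states have total mass at least $1/4$, and the interval of strikes has length $1/4$. Since the integrand of (2.2) is never negative,

$$\mathcal L_\pi\ge\tfrac14\cdot\tfrac14\cdot\tfrac15\cdot\tfrac14\,\Pr(\hat b\ne b).\qquad■$$

**Proof of Theorem 1:** By Håstad's theorem [15], it is NP-hard to distinguish satisfiable formulas with three literals per clause from formulas in which at most $9/10$ of the clauses can be satisfied. Take such a formula on $n\ge5$ variables. Draw a list by choosing a uniform clause and encoding its literals as signed coordinate vectors $\pm e_i$. Let $b=1$ always.

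If the formula is satisfiable, apply Lemma 4(a) to a satisfying $r\in\{-1,1\}^n$, with $\ell=3$ and $A=1$. The full weight vector has norm at most $K=n+1$, so $\mathrm{OPT}\le432(1-\alpha)$. The supposed algorithm then has expected loss at most $433\cdot10^{-7}$.

Set variable $i$ to true if and only if $\hat r_i>0$. The signal $\Phi\hat r$ vanishes at waiting states. Hence $\hat b=1$ only if the signal is positive at some list state, in which case the clause is satisfied. By Lemma 4(b), the expected fraction of unsatisfied clauses is below $0.014$. By Markov's inequality, more than $9/10$ of the clauses are satisfied with probability above $1/2$. This can be checked in polynomial time, so $\mathrm{NP}=\mathrm{RP}$. ■

**Proof of Theorem 2:** Let training take time at most $(K/(1-\alpha))^\gamma$ for large $K$, where $\gamma$ is a positive integer. Take $D$ and $\chi$ from Assumption 1 with $s=\gamma+1$. The predicate is necessarily nonconstant. If the conclusion fails, we can fix a rational $\alpha$ such that

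$$2^D(1-\alpha)\le\tfrac18,\qquad 4(D+5)^2\,2^D\,(1-\alpha)\,C(\alpha)\le10^{-4}.$$

As in [9], we express the predicate as a disjunction over its satisfying patterns. To a tuple $S=(i_1,\ldots,i_D)$, assign the label $\chi(\zeta_S)$ and the list of vectors

$$v_\omega=\frac1D\Big(\frac12\sum_{j=1}^D\omega_je_{i_j},\ 1-\frac D2\Big)\in\Re^{n+1},\qquad\omega\in\chi^{-1}(1).$$

These have norm at most one. For $r=D(\zeta,1)$, the number $v_\omega\cdot r$ is one minus the Hamming distance between $\omega$ and $\zeta_S$. So Lemma 4(a) applies with $A=D$ and $\ell\le2^D$. For large $n$, the full weight vector has norm at most $K=n+2$. Thus, for every $\zeta$, the learner's expected loss is at most $2\cdot10^{-4}$.

Given $n^s$ labeled tuples, simulate the training trajectories, using a new tuple for each cycle visited. For large $n$, this leaves the last tuple unused. Use that tuple to simulate a trajectory through time $\sigma$ and obtain $\hat b$, generating digits of $k$ as the learner reads them. Enforce the learner's time bounds throughout. Accept if $\hat b$ equals the last label.

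If the labels come from $\chi$, Lemma 4(b) shows that we accept with probability at least $0.93$. If they are fair bits, the last one is independent of $\hat b$, and we accept with probability $1/2$. This contradicts Assumption 1. ■

The next result explains why our objective involves both strikes and initial states.

**Theorem 3** *Fix a rational $\alpha\in(0,1)$ and a constant $C\ge1$. For finite-state instances, it is NP-hard to find weights whose loss is within a factor $C$ of the best, if loss is measured either (a) at one strike, from an invariant distribution, or (b) across strikes, from one initial state.*

**Proof:** (a) Let every state be absorbing, let $\pi$ be uniform, and take $g\in\{-1,1\}$ and $k=0$. The loss is the fraction of states misclassified by the halfspace $\{\Phi r\ge0\}$. Minimizing this fraction is NP-hard to within every constant factor [2].

(b) We use the same formulas as in Theorem 1, an extra weight $r_0$, and a large constant $A$. At the initial state, $\kappa=0$ and $\Phi r=0$. With probability $1/2$, the chain moves to an absorbing state with $\kappa=A$ and $\Phi r=Ar_0$. Otherwise it visits the three literals of a uniform clause, where $\kappa=0$ and $\Phi r=\pm r_i$, and is then absorbed in a state with $\kappa=-A$ and $\Phi r=r_0$. Define $g$ by (2.1).

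By (3.1), a satisfying assignment with $r_0=1$ has loss at most $1/4$. Any weights with $r_0\le1/2$ lose at least $\alpha A^2/16$ on the first branch. If $r_0>1/2$ and a clause has no literal with positive signal, the summand $t=3$ of (3.1) is at least $A/2$ whenever $N\ge4$. So if at least a tenth of the clauses are of this kind, the loss is at least $\alpha^4A/40$.

Choose $A$ so that both lower bounds exceed $C/4$. For a satisfiable formula, the signs of any $C$-approximate weights then satisfy more than $9/10$ of the clauses. ■

## 4 Learning a Signal from Paths

Equation (2.1) suggests comparing the current payoff with the largest value that $\psi(h)$ takes on the rest of the path. For a signal $h$, let $m_t=\max_{t\le s\le N}h(x_s)$, and define the temporal differences

$$d_t^h=\big[g(x_t)-\psi(m_t)\big]-\big[g(x_{t+1})-\psi(m_{t+1})\big],\qquad 0\le t\le N,$$

where the second bracket is zero for $t=N$. One backward pass along the path computes them all.

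Let $W\subset\Re^K$ be compact and convex, let $\Pi_W$ be Euclidean projection onto $W$, and let $r_1\in W$. At iteration $i$, the algorithm draws a new path from $\nu$ and sets

$$r_{i+1}=\Pi_W\Big(r_i+\eta\sum_{t=0}^N\phi(x_t)\,d_t^{\Phi r_i}\Big). \tag{4.1}$$

It returns $\hat r$, drawn uniformly from $r_1,\ldots,r_n$.

The update direction is in general not a gradient of the loss. Two lemmas show that it nevertheless controls the loss. The first is the only place where we use convexity of the link.

**Lemma 5** *Let $y,y'$ be in the range of $\psi$, let $m'\le m$, and let $z\in\Re$. Put $\Delta=\psi(m)-y$ and $\Delta'=\psi(m')-y'$. Then*

$$B(y,m)\le B(y,z)+(m-z)\Delta, \tag{4.2}$$

$$B(y,m)-B(y',m')\le B(y,z)+(m-z)(\Delta-\Delta'). \tag{4.3}$$

**Proof:** Let $s=m-z$, and define

$$\Gamma(w)=\int_0^s\big(\psi(w)-\psi(w-v)\big)\,dv .$$

For $s<0$, this equals $\int_0^{|s|}(\psi(w+v)-\psi(w))\,dv$. For either sign of $s$, $\Gamma$ is nonnegative because $\psi$ is increasing, and nondecreasing because $\psi$ is convex.

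The definition of $B$ gives

$$B(y,m)-B(y,z)=s\Delta-\Gamma(m),$$

which implies (4.2). In the same way,

$$B(y',m')\ge B(y',m')-B(y',m'-s)=s\Delta'-\Gamma(m')\ge s\Delta'-\Gamma(m).$$

Subtracting gives (4.3). ■

The next lemma compares two signals on a single path. Its purpose is to bound the loss of $h$ by the one-step losses of $f$ plus a term that is affine in $f$.

**Lemma 6** *Let $h$ and $f$ be signals. Define $m_t$ from $h$, and define $z_t$ and $\rho_t$ from $f$ as in Section 3.2. Let $\Delta_t=\psi(m_t)-y_t$ for $t\le N$, and $\Delta_{N+1}=0$. On every path,*

$$B(y_0,m_0)+\sum_{t<N}p_t\big(m_t-h(x_t)\big)\le\sum_{t=0}^N\rho_t+\sum_{t=0}^N\big(h(x_t)-f(x_t)\big)(\Delta_t-\Delta_{t+1}).$$

**Proof:** Write $h_t=h(x_t)$, $f_t=f(x_t)$ and $B_t=B(y_t,m_t)$. For $t<N$, let $q_t=\psi(m_t)-\psi(m_{t+1})\ge0$, so that $\Delta_t-\Delta_{t+1}=q_t-p_t$.

If $q_t>0$ then $m_t=h_t$, so $(m_t-h_t)q_t=0$. Also, $(z_t-f_t)q_t\ge0$. Writing $m_t-z_t=(h_t-f_t)+(m_t-h_t)-(z_t-f_t)$, we obtain

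$$(m_t-z_t)(q_t-p_t)\le(h_t-f_t)(q_t-p_t)-p_t(m_t-h_t)+p_t(z_t-f_t).$$

Since $m_{t+1}\le m_t$, we may combine this with (4.3). The result is

$$B_t-B_{t+1}+p_t(m_t-h_t)\le\rho_t+(h_t-f_t)(\Delta_t-\Delta_{t+1}).$$

At $t=N$ we have $m_N=h_N$ and $z_N=f_N$, so (4.2) gives

$$B_N\le\rho_N+(h_N-f_N)\Delta_N .$$

Summing over $t$ proves the lemma. ■

After taking expectations, the unknown index drops out of the affine term.

**Theorem 4** *For every link, every initial distribution $\nu$, and all signals $h$ and $f$,*

$$\mathcal L_\nu(h)\le\frac{\mathcal R_\mu(f)}{1-\alpha}+E_\nu\sum_{t=0}^N\big(f(x_t)-h(x_t)\big)\,d_t^h .$$

**Proof:** If $m_0-\max_{s\le t}h(x_s)$ is positive, then $m_0=m_t$. This quantity is therefore always at most $m_t-h(x_t)$. By Lemma 2, the left side of Lemma 6 has expectation at least $\mathcal L_\nu(h)$. By Lemma 3, the first sum on its right side has expectation $\mathcal R_\mu(f)/(1-\alpha)$.

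For the remaining sum, let $\xi_t=(g(x_t)-y_t)\mathbf 1(N\ge t)$. For $t\le N$,

$$\Delta_t-\Delta_{t+1}=-d_t^h+\xi_t-\xi_{t+1}.$$

By (2.1) and the restart property, $E[\xi_t\mid x_0,\ldots,x_t]=0$ for every $t$. Hence $(h-f)(x_t)\,(\xi_t-\xi_{t+1})$ has mean zero. These terms are uniformly bounded and vanish for $t>N$, and $E[N]<\infty$, so their sum also has mean zero. ■

In particular, suppose that $h=\Phi\tilde r$ solves the $K$ equations $E_\pi\sum_t\phi(x_t)d_t^h=0$. Then the last term of Theorem 4 vanishes for every $f$ in the span, and

$$\mathcal L_\pi(\Phi\tilde r)\le\frac1{1-\alpha}\inf_{r\in\Re^K}\mathcal L_\pi(\Phi r).$$

Our main result obtains this factor from finitely many paths, without assuming that the equations have a solution.

**Theorem 5** *Suppose that $\|\phi(x)\|\le1$ for all $x$ and $\|r\|\le R$ for all $r\in W$. Let*

$$V=3\Big(\frac G{1-\alpha}+\max_{|u|\le R}|\psi(u)|\Big),\qquad\eta=\frac{2R}{V\sqrt n}.$$

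*Then the output of (4.1) satisfies*

$$E\,\mathcal L_\nu(\Phi\hat r)\ \le\ \frac{\inf_{r\in W}\mathcal R_\mu(\Phi r)}{1-\alpha}+\frac{2RV}{\sqrt n}\ \le\ \frac{\inf_{r\in W}\mathcal L_\mu(\Phi r)}{1-\alpha}+\frac{2RV}{\sqrt n}.$$

*If $\nu$ is invariant, then $\mu=\nu$. Each iteration uses one path, one projection, and an expected $O(K/(1-\alpha))$ arithmetic operations and function evaluations.*

**Proof:** Let $Z_i$ be the sum in (4.1), and let $\Psi=\max_{|u|\le R}|\psi(u)|$. The sequence $\psi(m_t)$ is monotone and bounded in absolute value by $\Psi$. Therefore

$$\|Z_i\|\le\sum_{t=0}^N|d_t^{\Phi r_i}|\le2(N+1)G+3\Psi .$$

Since $E(N+1)^2\le2/(1-\alpha)^2$, it follows that $E\|Z_i\|^2\le V^2$.

We now use the analysis of online gradient descent [22]. For $r\in W$, nonexpansiveness of the projection gives

$$\|r_{i+1}-r\|^2\le\|r_i-r\|^2-2\eta\,(r-r_i)\cdot Z_i+\eta^2\|Z_i\|^2 .$$

Summing over $i$ and taking expectations,

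$$\frac1n\sum_{i=1}^nE\big[(r-r_i)\cdot Z_i\big]\le\frac{2R^2}{\eta n}+\frac{\eta V^2}2=\frac{2RV}{\sqrt n}.$$

The $i$th path is independent of $r_i$. Theorem 4, with $h=\Phi r_i$ and $f=\Phi r$, thus gives

$$\mathcal L_\nu(\Phi r_i)\le\frac{\mathcal R_\mu(\Phi r)}{1-\alpha}+E\big[(r-r_i)\cdot Z_i\mid r_i\big].$$

Taking expectations, averaging over $i$ and minimizing over $r$ proves the first inequality. Lemma 3 gives the second. The operation count follows from $E[N+1]=1/(1-\alpha)$. ■

The methods analyzed in [20] admit no guarantee of this kind, even when run separately at each strike. Take three absorbing states with $g=-1,0,1$, uniform $\pi$, and basis functions $1$ and $g$. Then $\kappa=g$, so with the identity link the best weights have zero loss.

At strike $k$, approximate value iteration solves $\tilde Q_k=\alpha\Pi\max(g-k,\tilde Q_k)$. A function in the span takes its mean value at the middle state. So at that state, $\tilde Q_0$ equals $\alpha$ times the mean of $\max(g,\tilde Q_0)$. This is positive unless $\tilde Q_0\le g$ everywhere. But that would force $\tilde Q_0=\alpha g$, which exceeds $g$ at the first state.

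The fixed point is continuous in $k$. Hence, for all negative $k$ near zero, the greedy policy never stops at the middle state and loses $|k|$ there. The same happens for the exact projection $\Pi Q_k^*$, whose value at that state tends to $\alpha/3$ as $k\to0$. Both methods therefore have an infinite loss ratio relative to the best weights.

A small loss across strikes also gives a guarantee at each individual strike. Take the identity link. For any $\tau$, the shortfall $J_k^*-J_k^\tau$ is 1-Lipschitz in $k$, because both terms are nonincreasing and 1-Lipschitz. At strike $k$, use the signal $h$ with a threshold drawn uniformly from $[k-\epsilon,k+\epsilon]$. The expected shortfall is at most

$$\frac{\mathcal L_\nu(h)}{2\epsilon}+\frac\epsilon2 ,$$

whose infimum over $\epsilon>0$ is $\sqrt{\mathcal L_\nu(h)}$.

## 5 Conclusion

When loss is integrated uniformly over strikes and averaged over a stationary start, the best factor by which an efficient algorithm can compete with the best weights is of order $1/(1-\alpha)$. A temporal-difference method attains this factor from sample paths, with no assumption on the quality of the basis. Subject to the stated complexity assumptions, the order cannot be improved by choosing weights with full knowledge of the model, or by learning a more general stopping rule from paths.

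The benchmark is a single weight vector shared by all strikes. Theorem 3 shows that one cannot efficiently compete with weights tuned to one strike. Between these cases lie weightings concentrated around a strike of interest. They correspond to nonconvex links, which Lemma 5 does not cover. We do not know whether the factor $1/(1-\alpha)$ can be attained for them from paths alone.

Our lower bounds are for the identity link and leave a large constant gap. Determining the best constant as $\alpha\uparrow1$ remains open, as does identifying classes of processes for which the factor stays bounded.
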